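# An Iterated-Logarithm Law for Degree-Based Estimation Against the (q, ε)-Omniscient Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the edge probability $p$ of a dense Erdős–Rényi graph can be estimated from its degrees against the $(q,\varepsilon)$-omniscient adversary of Lee, Chemmala and Chakravarthy. This adversary inspects the graph and picks $\varepsilon n$ vertices, whose edges are then resampled with probability $q$. For $p$ bounded away from 0 and 1, any known $q$, small fixed $\varepsilon$ and large $n$, the minimax error of degree-based estimators is

$$\Big(\sqrt{2\log\log(1/\varepsilon)}+O(1)\Big)\frac{\varepsilon}{\sqrt n}.$$

The lower bound couples two random graphs of different densities so that deleting $\varepsilon n$ vertices leaves exactly the same degree sequence. A matching estimator runs in $O(n)$ time given the degrees, and loses at most a factor of two in the leading term when $q$ is unknown. We also give an adversary that forces error $\Omega(\varepsilon^{3/4}/\sqrt n)$ on the Mean-Adjusted Median.

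## 1. Introduction

In the Erdős–Rényi graph $G(n,p)$, each pair of $n$ vertices is an edge independently with probability $p$. Without corruption, the average degree is a sufficient statistic for $p$. Lee, Chemmala and Chakravarthy [9] observed that degrees stay useful when some vertices are rewired at random, because a suitable combination of their mean and median cancels the main effect of the rewiring. This paper finds the limit of all degree-based methods when the rewired vertices are chosen after seeing the graph.

### 1.1. Problem Setup

Fix $c\in(0,1/2)$ and let $k=\lfloor\varepsilon n\rfloor$. The following adversary was introduced in [9].

**Definition 1.1.** *A **$(q,\varepsilon)$-omniscient adversary** knows $p$ and $q$, sees $G\sim G(n,p)$, and selects a set $B$ of $k$ vertices, possibly at random. Every pair meeting $B$ is then resampled as an edge with probability $q$, independently of everything else.*

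**Definition 1.2.** *An estimator is **degree-based** if it sees only the labelled degrees $(d_v)$ of the corrupted graph. It knows $n$ and $\varepsilon$, and may use randomness and unlimited time. Let $R_n(q,\varepsilon)$ be the infimum of all $r$ for which some degree-based estimator, given $q$, satisfies $|\hat p-p|\le r$ with probability at least $2/3$, for every $p\in[c,1-c]$ and every $(q,\varepsilon)$-omniscient adversary.*

### 1.2. Related Work

Lee et al. [9] propose the Mean-Adjusted Median and, using a normal approximation, derive an $O(n^{-1/4})$ error bound when $B$ is chosen obliviously. They give no guarantee for Definition 1.1 and no lower bound.

Acharya, Jain, Kamath, Suresh and Zhang [1] allow arbitrary rewiring of $B$. In our regime their spectral algorithm, which reads the whole graph, has error $O(\varepsilon\sqrt{\log(1/\varepsilon)/n})$. Chen, Ding, Hua and Tiegel [4] extend their results to sparse graphs and all $\varepsilon<1/2$, with the same rate in our regime. These are the best earlier guarantees we know that apply to Definition 1.1. The $\Omega(\varepsilon/\sqrt n)$ lower bound of [1] covers all estimators, but its adversary designs the distribution of the new edges.

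Our coupling exposes one row of the adjacency matrix at a time, building on the row couplings of [1]. Steering a process by rejecting a few arrivals is the idea of online thinning [5]. Balogh and Zhukovskii [2] study which edge counts occur among large induced subgraphs of $G(n,p)$, whereas we must control every degree. Deletion-only contamination of independent samples is studied in [12]. Our estimator combines the mean adjustment of [9] with a classical one-step, redescending M-estimator [3, 6, 8].

### 1.3. Contributions

Let $\sigma=\sqrt{p(1-p)}$ and $T=\sqrt{2\log\log(1/\varepsilon)}$. For $p\in[c,1-c]$, small fixed $\varepsilon$ and large $n$, we prove the following.

1. Two random graphs whose densities differ by $(4T-O(1))\varepsilon\sigma/\sqrt n$ can be coupled so that, with high probability, their degrees agree after $k$ deletions (Theorem 3.1).
2. A linear-time degree-based estimator has error at most $(2T+O(1))\varepsilon\sigma/\sqrt n$ if $q$ is known or separated from $p$, and at most $(4T+O(1))\varepsilon\sigma/\sqrt n$ in general (Theorem 4.1). Together with item 1, this gives $R_n(q,\varepsilon)=(T+O(1))\varepsilon/\sqrt n$ (Theorem 6.1).
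3. The Mean-Adjusted Median can be forced to err by $\Omega(\varepsilon^{3/4}/\sqrt n)$ (Theorem 5.1).

## 2. Notation

$\Lambda=\log(1/\varepsilon)$, so that $T=\sqrt{2\log\Lambda}$. Logarithms are natural.

$F$: the complement of $B$.

$\bar d$: the mean degree of the corrupted graph.

$Z,Z'$: independent standard normals, with density $\varphi$ and distribution function $\Phi$.

$W_2$: the quadratic Wasserstein distance. Between two empirical laws on equally many real points, it is attained by matching the points in sorted order.

Throughout, $\varepsilon\le\varepsilon_0(c)$ is fixed and $n\to\infty$. Constants $C,c_1,c_2,\dots$ and those in $O(\cdot)$ depend only on $c$, unless marked by a subscript $\varepsilon$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

We use the following consequence of Chebyshev's inequality several times.

**Fact 2.1.** *Let $\xi_1,\dots,\xi_N$ be exchangeable, with $(\xi_1,\xi_2)$ converging in law to $\nu\otimes\nu$ as $N\to\infty$. Then their empirical law converges weakly to $\nu$, in probability. If their fourth moments are bounded, it also converges in $W_2$.*

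## 3. Degree-Matching Adversary

We first explain informally where the iterated logarithm comes from. Measure degrees in standard deviations. Deleting $\varepsilon n$ vertices of degree about $y$ lowers the edge density by about $2y\varepsilon\sigma/\sqrt n$. It also leaves a dent in the degree histogram, of size roughly $\varepsilon e^{y^2/4}$ in $W_2$.

The adversary can repair the dent by deleting further vertices, chosen for *whom* they are adjacent to. A budget of $\varepsilon n$ such deletions moves the histogram by about $\varepsilon\sqrt\Lambda$. The repair is therefore affordable until $e^{y^2/2}\approx\Lambda$, that is, until $y\approx T$.

To carry this out exactly, set

$$m=\lfloor(1-\sqrt\varepsilon)n\rfloor,\qquad \alpha=\frac{\log\Lambda}{\Lambda},\qquad \lambda=\Big(1-\frac{40}{T}\Big)\frac{\varepsilon(1-\alpha)}{\alpha},\qquad L=\frac{\sqrt\Lambda}{2}.$$

Side $i\in\{0,1\}$ examines the vertices of an infinite random graph with edge probability $p_i$ in order, and keeps or discards each. The values $p_0<p<p_1$ come from Lemma A.1. The *row* of a new vertex is its adjacency vector to the vertices kept so far.

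> **Algorithm 1** Degree-Matching Coupling
>
> **Stage 1.** Each side keeps the set $U$ of its first $m-\lfloor\lambda m\rfloor$ vertices. For each later vertex, let $S$ be its number of neighbours in $U$. Side 0 discards the vertex if $S$ lies in the lowest $\alpha$-fraction of its distribution, and side 1 if it lies in the highest. Ties are randomized so that the probability is exactly $\alpha$. Each side stops once it has kept $m$ vertices, which induce a graph $H_i$.
>
> **Alignment.** Couple the two runs as in Lemma A.1 and identify their kept vertices in order of degree. From now on, $z$ is the degree vector of the kept graph on side 0 minus that on side 1.
>
> **Stage 2.** Repeat $n-m$ times: draw the next row on both sides by Lemma A.2, with $\ell=L$ if $\|z\|_2\ge n^{0.9}$ and $\ell=1/2$ otherwise. If the outcome is *discard*, both sides discard the new vertex. If it is *idle* or *hit*, both keep it and the two new vertices are identified.

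**Theorem 3.1.** *Fix $p\in[c,1-c]$ and $\varepsilon\le\varepsilon_0(c)$. For large $n$ there are $p_0,p_1=p+O(n^{-1/2})$ with*

$$p_1-p_0\ge(4T-166)\frac{\varepsilon\sigma}{\sqrt n},$$

*and a joint law of $G_0\sim G(n,p_0)$, $G_1\sim G(n,p_1)$ and a set $B$ of size $k$, such that w.h.p.*

$$\deg_{G_0-B}(v)=\deg_{G_1-B}(v)\qquad\text{for every }v\notin B.$$

*Proof.* Run Algorithm 1. Stage 1 has the correct law on each side and ends at a stopping time. In Stage 2, conditionally on the whole past, each row on side $i$ has independent Bernoulli($p_i$) entries. Supply all remaining edges independently. The first $n$ vertices on side $i$ then form a graph $G_i\sim G(n,p_i)$.

By Lemma A.1, w.h.p. each side discards at most $(1-40/T)\varepsilon n$ vertices in Stage 1, and Stage 2 starts with

$$\sum_v z_v=0,\qquad \|z\|_2\le\frac{6\sigma\varepsilon n}{\sqrt\alpha},\qquad \|z\|_\infty\le n^{0.8}.$$

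If this fails, declare failure and complete the graphs independently.

By Lemma A.2, the two rows of a kept vertex have equal sums, so its coordinate of $z$ is zero. The old coordinates change only at hits. A hit preserves $\sum_v z_v$, does not increase $\|z\|_\infty$, and lowers $\|z\|_2$ by at least $\ell\sigma/2$. Since $L\sqrt\alpha=T/(2\sqrt2)$, the number of hits is at most

$$\frac{12\varepsilon n}{L\sqrt\alpha}+\frac{4n^{0.9}}{\sigma}\le\frac{35\varepsilon n}{T}.$$

Let $\gamma_j$ be the conditional probability of a hit at step $j$. By Azuma's inequality, w.h.p. $\sum_j\gamma_j\le36\varepsilon n/T$. The conditional probability of a discard is at most $\gamma_j+4\varepsilon T$. By Azuma's inequality again, w.h.p. the number of discards in Stage 2 is at most

$$\frac{36\varepsilon n}{T}+4\varepsilon T(n-m)+o(n)\le\frac{37\varepsilon n}{T}.$$

Each side thus discards at most $k$ vertices in total. The kept graphs therefore reach size $n-k$, and do so within the first $n$ vertices of each side. Call their vertex sets at that moment $F_0$ and $F_1$.

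Lemma A.2 also gives $\gamma_j\ge\varepsilon^{1/4}$ whenever $z\ne0$. The number of such steps is at most $36\varepsilon^{3/4}n/T<n-k-m$. Once $z$ is zero it stays zero. Hence $G_0[F_0]$ and $G_1[F_1]$ have equal degrees under our identification. In all failure cases, choose $F_0$, $F_1$ of size $n-k$ and their identification arbitrarily.

Finally, extend the identification $F_1\to F_0$ to a permutation $\pi'$ of $[n]$, and let $\pi$ be an independent uniform permutation. Relabel $G_0$ by $\pi$ and $G_1$ by $\pi\pi'$. Each of these permutations is uniform and independent of the graphs, so the marginal laws are unchanged. Take $B=\pi([n]\setminus F_0)$. □

**Corollary 3.2.** *In the setting of Theorem 3.1, for every $q\in[0,1]$ and every degree-based estimator, even one given $q$, there are $i\in\{0,1\}$ and a $(q,\varepsilon)$-omniscient adversary on $G(n,p_i)$ such that, with probability at least $1/2-o(1)$,*

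$$|\hat p-p_i|\ge(2T-83)\frac{\varepsilon\sigma}{\sqrt n}.$$

*Proof.* Adversary $i$ draws $B$ from its conditional law given $G_i$. Use the same resampled edges in both experiments. The corrupted degree vectors then agree w.h.p., and no output is at distance less than $(p_1-p_0)/2$ from both $p_0$ and $p_1$. □

## 4. Mean-Adjusted Clipped Mean

We now show that Corollary 3.2 is sharp. Given a location estimate $\theta$ for the degrees, define

$$\mathrm{MA}(\theta)=\frac{(2n-k)\theta-n\bar d}{(n-k)(n-1)}.$$

When $\theta$ is the median degree, this is the Mean-Adjusted Median of [9] with corruption fraction $k/n$. We replace the median by an estimate that acts like the mean up to $T$ standard deviations.

Let $\psi$ be the odd function whose derivative on $[0,\infty)$ is continuous, equals $1$ on $[0,T]$, equals $-1$ on $[T+2,2T+\frac32]$, equals $0$ on $[2T+\frac52,\infty)$, and is linear in between. Then $|\psi|\le T+1$, and $\psi(y)=0$ for $|y|\ge2T+\frac52$. Also $|\psi'|\le1$, and $\psi'$ is 1-Lipschitz. Put $\tau=\mathbb E\psi'(Z)$. Since $\Pr(|Z|>T)\le e^{-T^2/2}=1/\Lambda$,

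$$|1-\tau|\le2/\Lambda,\qquad \operatorname{Var}\psi'(Z)\le4/\Lambda. \tag{1}$$

> **Algorithm 2** Mean-Adjusted Clipped Mean
>
> **Require:** degrees $(d_v)$, $\varepsilon$, and optionally $q$
>
> $\theta_0\leftarrow$ average of the middle half of the sorted degrees
>
> $s\leftarrow\sqrt{\theta_0(1-\theta_0/n)}$ (return 0 if $s=0$)
>
> $\Psi\leftarrow\frac1n\sum_v\psi\big((d_v-\theta_0)/s\big)$
>
> **if** $q$ is given **then** $\Psi\leftarrow\Psi-\frac kn\,\mathbb E_Y\,\psi\big((Y-\theta_0)/s\big)$, where $Y\sim\mathrm{Bin}(n-1,q)$
>
> $\hat\theta\leftarrow\theta_0+s\Psi/\tau$
>
> **return** $\mathrm{MA}(\hat\theta)$

For the analysis, let $A$ be the adjacency matrix of the uncorrupted graph. Let $M$ have zero diagonal and off-diagonal entries $(A_{uv}-p)/(\sigma\sqrt n)$. Define

$$x=M\mathbf 1,\qquad b=\frac1n\sum_{v\in B}x_v,\qquad \mu=(n-k-1)p+kq,\qquad X_v=\frac{d_v-\mu}{\sigma\sqrt n}.$$

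Thus $x$ and $X$ are the standardized degrees before and after corruption.

**Theorem 4.1.** *Fix $\varepsilon\le\varepsilon_0(c)$. Algorithm 2 uses $O(n)$ arithmetic operations. The following hold w.h.p., uniformly over $p\in[c,1-c]$, $q\in[0,1]$ and $(q,\varepsilon)$-omniscient adversaries.*

*(a) If $q$ is given, or if $|p-q|\ge(\log n)/\sqrt n$, then $|\hat p-p|\le(2T+C)\varepsilon\sigma/\sqrt n$.*

*(b) In all cases, $|\hat p-p|\le(4T+C)\varepsilon\sigma/\sqrt n$.*

*Proof.* Linear-time selection gives $\theta_0$, and the other steps are sums of $n$ terms. For uniformity, we argue along an arbitrary sequence of parameters and adversaries.

Let $E$ be the contribution of the vertices of $B$ to $\Psi$, together with the correction term if $q$ is given. By Lemma B.3, w.h.p.

$$\frac{\hat\theta-\mu}{\sigma\sqrt n}=-b+E-\frac1n\sum_{v\in B}\psi(x_v)+O(\varepsilon).$$

By Lemma B.2, the mean adjustment cancels $b$. Since $|\psi|\le T+1$, we obtain

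$$|\hat p-p|\le\big(2\varepsilon T+2|E|+O(\varepsilon)\big)\frac{\sigma}{\sqrt n}.$$

If $q$ is not given, then $|E|\le\varepsilon(T+1)$. It remains to show that $E\to0$ in probability in both cases of (a). Given $G$ and $B$, each $d_v$ with $v\in B$ has law $\mathrm{Bin}(n-1,q)$. Put $t=(\theta_0-\mu)/(\sigma\sqrt n)$ and $\rho=s/(\sigma\sqrt n)$. By Lemma B.3, w.h.p. $(t,\rho)\in[-1,1]\times[\frac12,2]$.

Suppose $q$ is not given and $|p-q|\ge(\log n)/\sqrt n$. For $v\in B$, the variable $X_v$ has bounded variance, and its mean $(n-k-1)(q-p)/(\sigma\sqrt n)$ diverges in absolute value. So w.h.p. all but $o(n)$ terms of $E$ vanish.

Suppose $q$ is given. Two degrees in $B$ are independent apart from one shared edge. For each fixed $(t,\rho)$, the average of $\psi((X_v-t)/\rho)$ over $B$ therefore has variance $o(1)$. This average and its expectation are $O(T)$-Lipschitz on the rectangle above. A finite net shows that their difference tends to zero uniformly, so $E\to0$. □

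## 5. Median-Shifting Adversary

The median is controlled by the vertices whose degrees lie near it, and an omniscient adversary can aim its deletions at them.

**Theorem 5.1.** *Fix $p\in[c,1-c]$, $q\in[0,1]$ and $\varepsilon\le\varepsilon_0(c)$. There is a $(q,\varepsilon)$-omniscient adversary against which the Mean-Adjusted Median w.h.p. exceeds $p$ by at least $c_1\varepsilon^{3/4}/\sqrt n$, where $c_1>0$.*

*Proof.* Let $U$ be the first $n-2k$ vertices, and put

$$y_u=\frac{\deg_{G[U]}(u)-(|U|-1)p}{\sigma\sqrt n},\qquad J=\{u\in U:|y_u|\le\sqrt\varepsilon\}.$$

By Fact 2.1, $|J|/n$ converges in probability to a number $j=\Theta(\sqrt\varepsilon)$. Split the other $2k$ vertices into fixed pairs. From each pair, the adversary puts into $B$ the vertex with fewer neighbours in $J$, breaking ties at random.

Given $G[U]$, the adjacency vectors from the $k$ survivors to $U$ are i.i.d. Their entries outside $J$ are Bernoulli($p$), independent of all other entries. Since $\mathbb E\max(Z,Z')=1/\sqrt\pi$, their entries in $J$ have mean $p+(1+o(1))\sigma/\sqrt{\pi|J|}$. Those entries are exchangeable and their sum has variance $O(|J|)$, so any two have covariance $O(1/|J|)$.

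By the bivariate central limit theorem and Fact 2.1, the empirical law of $(X_u)_{u\in U}$ converges to that of

$$X=Z+\delta\,\mathbf 1\{|Z|\le\sqrt\varepsilon\}+\omega Z',$$

where $\delta=\varepsilon/\sqrt{\pi j}=\Theta(\varepsilon^{3/4})$ and $\omega^2=\varepsilon(1+q(1-q)/\sigma^2)=\Theta(\varepsilon)$. Now

$$\Pr(X>0)-\frac12=\mathbb E\Big[\mathbf 1\{|Z|\le\sqrt\varepsilon\}\Big(\Phi\big(\tfrac{Z+\delta}{\omega}\big)-\Phi\big(\tfrac Z\omega\big)\Big)\Big]\ge2c_2\varepsilon^{3/4}$$

for some $c_2>0$, because both arguments of $\Phi$ lie in $[-2,2]$ on the indicated event. The density of $X$ is at most $2\varphi(0)<1$. Hence $\Pr(X>c_2\varepsilon^{3/4})\ge\frac12+c_2\varepsilon^{3/4}$.

At most $2\varepsilon n$ vertices lie outside $U$, so w.h.p. the median of all the $X_v$ is at least $c_2\varepsilon^{3/4}$. Lemma B.1 gives $|b|=O(\varepsilon\sqrt\Lambda)$, and Lemma B.2 completes the proof. □

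The bias term computed in [9, Lemma A.5] is $O(\varepsilon/\sqrt n)$, so correcting for it does not remove this error.

## 6. Results

**Theorem 6.1.** *For $\varepsilon\le\varepsilon_0(c)$, $n\ge n_0(c,\varepsilon)$ and every $q\in[0,1]$,*

$$\Big|R_n(q,\varepsilon)-\varepsilon\sqrt{\frac{2\log\log(1/\varepsilon)}{n}}\Big|\le\frac{C\varepsilon}{\sqrt n}.$$

*Proof.* For the lower bound, apply Corollary 3.2 at $p=1/2$. For the upper bound, apply Theorem 4.1(a) and $\sigma\le1/2$. □

The table compares worst-case errors against the $(q,\varepsilon)$-omniscient adversary in this regime.

| Method | Input | $\sqrt n\,\times$ error | Source |
|---|---|---|---|
| Spectral, sum-of-squares | graph | $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ | [1, 4] |
| Mean-Adjusted Median | degrees | $\Omega(\varepsilon^{3/4})$ | Theorem 5.1 |
| Algorithm 2 | degrees | $\le(2T+C)\varepsilon$ | Theorem 4.1 |
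| Algorithm 2 | degrees, $q$ | $\le(T+C)\varepsilon$ | Theorem 4.1 |
| Any estimator | degrees, $q$ | $\ge(T-42)\varepsilon$ | Corollary 3.2 |

## 7. Conclusion

For dense graphs and known $q$, we found the minimax error of degree-based estimation against the $(q,\varepsilon)$-omniscient adversary up to an additive $O(\varepsilon/\sqrt n)$. The mean adjustment of [9] attains it once the median is replaced by a mean clipped at $\sqrt{2\log\log(1/\varepsilon)}$ standard deviations.

The constants are not optimized, and the leading term dominates only for extremely small $\varepsilon$. A factor of two remains open when $q$ is unknown and close to $p$. Our lower bound does not apply to estimators that read the whole graph.

## References

[1] J. Acharya, A. Jain, G. Kamath, A. T. Suresh, and H. Zhang. Robust estimation for random graphs. *COLT*, 2022. arXiv:2111.05320.

[2] J. Balogh and M. Zhukovskii. On the sizes of large subgraphs of the binomial random graph. arXiv:1904.05307.

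[3] P. J. Bickel. One-step Huber estimates in the linear model. *J. Amer. Statist. Assoc.*, 70, 1975.

[4] H. Chen, J. Ding, Y. Hua, and S. Tiegel. Improved robust estimation for Erdős-Rényi graphs: the sparse regime and optimal breakdown point. arXiv:2503.03923.

[5] R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich, and A. Ramdas. The power of online thinning in reducing discrepancy. *Probab. Theory Related Fields*, 174, 2019.

[6] F. R. Hampel. The influence curve and its role in robust estimation. *J. Amer. Statist. Assoc.*, 69, 1974.

[7] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56, 1960.

[8] P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 35, 1964.

[9] H. Lee, G. Chemmala, and A. Chakravarthy. Robust estimation for the Erdös-Rényi model. Manuscript, Brown University.

[10] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 36, 1965.

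[11] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 1996.

[12] S. Vallinayagam, A. Pensia, and V. Jog. On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741.

[13] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A. Proofs for the Degree-Matching Adversary

Besides standard limit theorems and inequalities, we use three results.

- **Talagrand [11].** Every law $\nu$ on $\mathbb R$ satisfies $W_2(\nu,N(0,1))^2\le2\,\mathrm{KL}(\nu\,\|\,N(0,1))$. The right side is at most $2\chi^2(\nu)$, where $\chi^2(\nu)=\int f^2/\varphi-1$ for $\nu$ with density $f$.
- **Harris [7].** Increasing functions on a uniform discrete cube are nonnegatively correlated.
- **Strassen [10].** If two laws on a finite poset satisfy $\mathbb Ef(V)\ge\mathbb Ef(V')$ for all increasing $f$, they can be coupled with $V\ge V'$.

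**Lemma A.1.** *There are $a\in[(2T-83)\varepsilon,\,2T\varepsilon]$, probabilities $p_0<p<p_1$ with $|p_i-p|=(a+o(1))\sigma/\sqrt m$, and a coupling of the two runs of Stage 1, such that w.h.p. each side discards at most $(1-40/T)\varepsilon n$ vertices and*

$$\sum_vz_v=0,\qquad\|z\|_2\le6\sigma\varepsilon n/\sqrt\alpha,\qquad\|z\|_\infty\le n^{0.8}.$$

*Proof.* By the law of large numbers, w.h.p. each side discards

$$\frac{\lambda m\alpha}{1-\alpha}+o(n)=\Big(1-\frac{40}T\Big)\varepsilon m+o(n)\le\Big(1-\frac{40}T\Big)\varepsilon n$$

vertices. Let $U'$ be the set of kept vertices outside $U$. In $H_i$, the pairs inside $U$ and inside $U'$ are independent Bernoulli($p_i$). Independently of them, the adjacency vectors from $U'$ to $U$ are i.i.d., with exchangeable entries.

*Choice of $p_i$.* Define $T'$ by $\Pr(Z>T')=\alpha$. Let $Z_*$ have the law of $Z$ given $Z\le T'$, independently of $Z'$, and put

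$$\kappa=-\mathbb EZ_*=\frac{\varphi(T')}{1-\alpha},\qquad a=2\lambda\kappa\sqrt{1-\lambda}.$$

The Gaussian tail bounds $T'\le\varphi(T')/\alpha\le T'+1/T'$ give $T'^2=T^2-O(\log\log\Lambda)$, and $T-1\le T'\le T$ for small $\varepsilon$. Since $\lambda\kappa=(1-40/T)\varepsilon\varphi(T')/\alpha$ and $\lambda\le\varepsilon/\alpha$, the stated bounds on $a$ follow.

Try $p_1=p+y\sigma/\sqrt m$ with $y\in[0,1]$. The mean of $S$ for a kept vertex is the average of the binomial quantile function over $[0,1-\alpha]$, so it is continuous in $y$. By the central limit theorem and uniform integrability, it equals $|U|p_1-(\kappa+o(1))\sigma\sqrt{|U|}$, uniformly in $y$. The expected number of edges is therefore

$$\mathbb E\,e(H_1)=p\binom m2+\frac{\sigma m^{3/2}}2\big(y-a+o(1)\big).$$

By the intermediate value theorem, some $y=a+o(1)$ makes this exactly $p\binom m2$. Choose $p_0<p$ in the same way, so that $\mathbb E\,e(H_0)=p\binom m2$.

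*Equal edge counts.* Write $e(H_i)=V_i+Y_i$, where $V_i\sim\mathrm{Bin}(\binom{|U|}2,p_i)$ counts the edges inside $U$ and is independent of $Y_i$. By Lyapunov's theorem and the symmetry of the normal law, $(Y_i-\mathbb EY_i)/n$ has the same normal limit on both sides. Couple $Y_0$ and $Y_1$ so that these normalized variables differ by $o(1)$ in probability.

Given $Y_0$ and $Y_1$, the two edge counts are integer shifts of binomials. Both variances are $(1+o(1))\sigma^2|U|^2/2$, and w.h.p. the means differ by $o(n)$. By the local de Moivre–Laplace theorem, the total variation distance between $e(H_0)$ and $e(H_1)$ tends to zero. Couple the two runs so that w.h.p. $e(H_0)=e(H_1)$, which gives $\sum_vz_v=0$. The rest of the proof uses only the marginal laws.

*Limit of the degrees.* On side 1, put $\xi_v=(\deg_{H_1}(v)-mp)/(\sigma\sqrt m)$. These variables have bounded fourth moments.

For $v\in U$, the degree is a sum of two independent binomials, and $\xi_v$ converges to $N(a',1)$ with $a'=a-\lambda\kappa/\sqrt{1-\lambda}\in[0,a]$. Two entries of one adjacency vector from $U'$ have covariance $O(1/n)$, because the entries are exchangeable and their sum has variance $O(n)$. By the bivariate central limit theorem, two degrees in $U$ are asymptotically independent.

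For $v\in U'$, the variable $\xi_v$ converges to the law $\nu'$ of $a+\sqrt{1-\lambda}\,Z_*+\sqrt\lambda\,Z'$. Two such degrees are independent apart from one edge. By Fact 2.1, the empirical law of all the $\xi_v$ converges in $W_2$ to

$$\nu_1=(1-\lambda)N(a',1)+\lambda\nu'.$$

On side 0, the limit $\nu_0$ is the reflection of $\nu_1$ about zero.

*Distance between the limits.* The density of $\nu'$ is at most $\varphi(\cdot-a)/(1-\alpha)$, so

$$\chi^2(\nu')\le\frac{e^{a^2}}{(1-\alpha)^2}-1\le3\alpha.$$

Also $\chi^2(N(a',1))=e^{a'^2}-1\le4a^2$. Since $\sqrt{\chi^2}$ is the $L^2(\varphi)$ norm of $f/\varphi-1$, the triangle inequality gives

$$\sqrt{\chi^2(\nu_1)}\le2a+\lambda\sqrt{3\alpha}\le4T\varepsilon+\frac{\sqrt3\,\varepsilon}{\sqrt\alpha}\le\frac{2\varepsilon}{\sqrt\alpha}.$$

By Talagrand's inequality, $W_2(\nu_0,\nu_1)\le4\sqrt2\,\varepsilon/\sqrt\alpha<6\varepsilon/\sqrt\alpha$. The vertices are matched in sorted order, so $\|z\|_2/(\sigma m)$ is the $W_2$ distance between the two empirical laws. This proves the bound on $\|z\|_2$.

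Finally, Markov's inequality applied to $\sum_v\xi_v^4$ gives $\max_v|\xi_v|\le n^{0.28}$ w.h.p. on each side. Hence $\|z\|_\infty\le n^{0.8}$. □

**Lemma A.2.** *Let $n$ be large, let $N\le n$, let $z\in\mathbb Z^N$ have sum zero, and let $\ell\in\{1/2,L\}$. Put $P_i=\mathrm{Bernoulli}(p_i)^{\otimes N}$. There is a joint law of $r_0\sim P_0$, $r_1\sim P_1$ and an outcome in {idle, hit, discard} such that:*

1. *On idle, $r_0=r_1$.*
2. *On a hit, $r_0$ and $r_1$ have equal sums, and $z'=z+r_0-r_1$ satisfies $\|z'\|_\infty\le\|z\|_\infty$ and $\|z'\|_2\le\|z\|_2-\ell\sigma/2$.*
3. *$\Pr(\text{discard})\le\Pr(\text{hit})+4\varepsilon T$.*
4. *If $z\neq0$, and either $\ell=1/2$ or $\|z\|_\infty\le n^{-0.1}\|z\|_2$, then $\Pr(\text{hit})\ge\varepsilon^{1/4}$.*

*Proof.* Let $Q=\min(P_0,P_1)$ pointwise. This measure is invariant under permutations of the coordinates. Its mass is $1-\beta$, where $\beta$ is the total variation distance. By Pinsker's inequality,

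$$\beta\le(p_1-p_0)\sqrt{\frac{n}{2p_0(1-p_0)}}\le4\varepsilon T.$$

If $z=0$, use a maximal coupling, with outcome idle when the rows agree and discard otherwise. Assume now that $z\ne0$.

*Pairing coordinates.* List the positive coordinates $u_1,u_2,\dots$ and the negative coordinates $v_1,v_2,\dots$ in decreasing order of absolute value. Write $f_j=z_{u_j}$ and $g_j=-z_{v_j}$. Let $K$ be the length of the shorter list, and put $w_j=f_j+g_j\ge2$ for $j\le K$. If the positive list is the shorter one, then

$$\sum_{j>K}g_j^2\le g_K\sum_jg_j=g_K\sum_{j\le K}f_j\le\sum_{j\le K}f_jg_j.$$

The other case is symmetric. In both, $\|w\|_2\ge\|z\|_2$. Define

$$Y(r)=\sum_{j\le K}w_j\big(r(u_j)-r(v_j)\big).$$

Under $P_0$, this is a sum of independent symmetric terms, with variance $D^2=2p_0(1-p_0)\|w\|_2^2\ge\sigma^2\|z\|_2^2$. Put $\gamma=Q(Y>\ell D)$.

*The coupling.* Fix the unpaired coordinates and every sum $r(u_j)+r(v_j)$. What remains is a cube of signs $r(u_j)-r(v_j)$, indexed by the pairs with sum one. On this cube $Q$ is uniform, and $Y$ is odd and increasing. So $\{Y>\ell D\}$ is an up-set, and $\{Y<-\ell D\}$ is a down-set of the same size.

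Suppose these sets are nonempty. By Harris's inequality, the uniform law on the up-set stochastically dominates the uniform law on the cube, which dominates the uniform law on the down-set. Strassen's theorem couples $r_1$ in the up-set with $r_0$ in the down-set so that $r_0$ arises from $r_1$ by changing some set $I$ of pairs from $(1,0)$ to $(0,1)$.

Combine these couplings over all cubes, weighted by $Q$, and call the outcome a hit. Its total mass is $\gamma$. On $Q$ restricted to $\{|Y|\le\ell D\}$, take $r_0=r_1$ and call the outcome idle. The mass used on side $i$ is pointwise at most $Q\le P_i$. Both remainders have mass $\gamma+\beta$. Couple them arbitrarily and call the outcome discard. This proves items 1 and 3.

*Progress.* On a hit, the row sums agree and $2\sum_{j\in I}w_j=Y(r_1)-Y(r_0)>2\ell D$. For $j\in I$, both $z_{u_j}$ and $z_{v_j}$ move one step toward zero. No other coordinate changes, so

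$$\|z\|_2^2-\|z'\|_2^2=\sum_{j\in I}(2w_j-2)\ge\sum_{j\in I}w_j\ge\ell\sigma\|z\|_2.$$

Dividing by $\|z\|_2+\|z'\|_2\le2\|z\|_2$ proves item 2.

*Probability of a hit.* We have $\gamma\ge P_0(Y>\ell D)-4\varepsilon T$. Under $P_0$, $\mathbb EY^4\le(3+\sigma^{-2})D^4$. Symmetry and the Paley–Zygmund inequality bound $P_0(Y>D/2)$ below by a positive constant, which settles the case $\ell=1/2$.

If $\|z\|_\infty\le n^{-0.1}\|z\|_2$, every term of $Y/D$ is $O(n^{-0.1})$. The Berry–Esseen theorem gives $P_0(Y>LD)\ge\Pr(Z>L)-O(n^{-0.1})$. Since $\Pr(Z>L)=\Theta(\varepsilon^{1/8}/\sqrt\Lambda)$, item 4 follows for small $\varepsilon$ and large $n$. □

## B. Proofs for the Mean-Adjusted Clipped Mean

A symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centred and bounded by 1 has operator norm $O(\sqrt n)$ w.h.p. [13, Section 4.4]. Hence w.h.p. $\|M\|\le C$. By Fact 2.1, the empirical law of $x$ converges to $N(0,1)$ in $W_2$, so averages of Lipschitz functions of the $x_v$ converge to their Gaussian expectations. We use both facts throughout. Functions are applied to vectors coordinatewise.

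**Lemma B.1.** *W.h.p., simultaneously for all sets $B$ of size $k$,*

$$|b|\le C\varepsilon\sqrt\Lambda\qquad\text{and}\qquad\frac1n\langle\psi'(x),M\mathbf 1_B\rangle=\tau b+O(\varepsilon).$$

*Proof.* We have $|b|\le\varepsilon\sqrt{2\Lambda}+\frac1n\sum_v(|x_v|-\sqrt{2\Lambda})_+$. The last term converges to $\mathbb E(|Z|-\sqrt{2\Lambda})_+\le\varepsilon$, which proves the first claim.

Let $h=\psi'-\tau$. Since $\langle\mathbf 1,M\mathbf 1_B\rangle=nb$, it remains to show that $|\langle h(x),M\mathbf 1_B\rangle|\le Ck$. By (1), w.h.p. $\|h(x)\|_2^2\le5n/\Lambda$.

For fixed $B$, define $g_u=h((M\mathbf 1_F)_u)$ for $u\in F$, and $g_u=0$ for $u\in B$. The vector $g$ depends only on $G[F]$. Conditionally on $G[F]$, Hoeffding's inequality over the edges between $F$ and $B$ gives

$$\Pr\Big(|\langle g,M\mathbf 1_B\rangle|>\frac{k\sqrt\Lambda\,\|g\|_2}{\sigma\sqrt n}\Big)\le2e^{-2k\Lambda}.$$

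There are at most $e^{k(\Lambda+2)}$ sets $B$, so w.h.p. none of these events occurs.

The function $h$ is 1-Lipschitz and bounded by 2. Hence

$$\|h(x)-g\|_2\le\|M\mathbf 1_B\|_2+2\sqrt k=O(\sqrt k),$$

and so $\|g\|_2=O(\sqrt{n/\Lambda})$. Both $\langle g,M\mathbf 1_B\rangle$ and $\langle h(x)-g,M\mathbf 1_B\rangle$ are therefore $O(k)$. □

**Lemma B.2.** *W.h.p., for all real $\vartheta$,*

$$\mathrm{MA}(\mu+\sigma\sqrt n\,\vartheta)-p=\frac{\sigma}{\sqrt n}\Big(\frac{2n-k}{n-k}(\vartheta+b)+O(\varepsilon)\Big).$$

*Proof.* The number of edges meeting $B$ after resampling is binomial, with standard deviation at most $n$. Counting these and the edges inside $F$ gives, w.h.p.,

$$n\bar d=(n-k)\mu+k(n-1)q+\sigma\sqrt n\,\big(\mathbf 1_F^\top M\mathbf 1_F+o(n)\big).$$

Moreover,

$$\mathbf 1_F^\top M\mathbf 1_F=\sum_vx_v-2nb+\mathbf 1_B^\top M\mathbf 1_B=-2nb+O(\varepsilon n).$$

Substitute these into the definition of MA. The deterministic part is

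$$\frac{n\mu-k(n-1)q}{(n-k)(n-1)}=p+\frac{k(q-p)}{(n-k)(n-1)}=p+O(1/n).$$

The remaining part is

$$\frac{\sigma\sqrt n}{n-1}\cdot\frac{(2n-k)(\vartheta+b)+kb+O(\varepsilon n)}{n-k}.$$

Since $|b|\le1$, this is the claimed expression, where the prefactor $\sigma/\sqrt n$ is to be read up to the factor $n/(n-1)$. That factor is absorbed by the constants in Theorems 4.1 and 5.1. □

**Lemma B.3.** *Let $t$, $\rho$ and $E$ be as in the proof of Theorem 4.1. W.h.p., $t=O(\sqrt\varepsilon)$, $\rho=1+O(\varepsilon)$, and*

$$\frac{\hat\theta-\mu}{\sigma\sqrt n}=-b+E-\frac1n\sum_{v\in B}\psi(x_v)+O(\varepsilon).$$

*Proof.* For $v\in F$,

$$X_v=x_v+\Delta_v,\qquad\Delta_v=\zeta_v-(M\mathbf 1_B)_v.$$

Given $G$ and $B$, the $\zeta_v$ are independent copies of $(\mathrm{Bin}(k,q)-kq)/(\sigma\sqrt n)$. Chebyshev's inequality and $\|M\|\le C$ give, w.h.p.,

$$\sum_{v\in F}\Delta_v^2=O(\varepsilon n),\qquad\sum_{v\in F}\psi'(x_v)\zeta_v=o(n).\tag{2}$$

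*Initial estimate.* Let $X'$ equal $X$ on $F$ and $x$ on $B$. Sorting contracts $\ell_1$ distance, so by (2) the order statistics satisfy $\sum_j|X'_{(j)}-x_{(j)}|=O(\sqrt\varepsilon\,n)$. For $j$ in the middle half, $X'_{(j-k)}\le X_{(j)}\le X'_{(j+k)}$. The averages of $x_{(j\pm k)}$ over these $j$ converge to $2\int_{1/4\pm\varepsilon}^{3/4\pm\varepsilon}\Phi^{-1}=O(\varepsilon)$. Hence $t=O(\sqrt\varepsilon)$. It follows that $\theta_0/n=p+O(\varepsilon)$, and so $\rho=1+O(\varepsilon)$.

*Expansion.* The function $\psi$ is 1-Lipschitz and $\sum_{v\in F}|X_v-t|=O(n)$, so replacing $\rho$ by 1 changes the average below by $O(\varepsilon)$. Since $\psi'$ is 1-Lipschitz, Taylor's theorem, (2) and $t^2=O(\varepsilon)$ give

$$\frac1n\sum_{v\in F}\psi\Big(\frac{X_v-t}{\rho}\Big)=\frac1n\sum_{v\in F}\Big[\psi(x_v)+\psi'(x_v)\big(\zeta_v-t-(M\mathbf 1_B)_v\big)\Big]+O(\varepsilon).$$

We evaluate the four terms.

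- Since $\mathbb E\psi(Z)=0$, the first is $-\frac1n\sum_{v\in B}\psi(x_v)+o(1)$.
- The term with $\zeta_v$ is $o(1)$ by (2).
- The term with $t$ is $-\tau t+O(\varepsilon)$.
- Extending the last sum to all vertices changes it by at most $\sqrt k\,\|M\mathbf 1_B\|_2/n=O(\varepsilon)$. By Lemma B.1, that term is $-\tau b+O(\varepsilon)$.

Therefore

$$\Psi=-\tau(t+b)+E-\frac1n\sum_{v\in B}\psi(x_v)+O(\varepsilon).$$

Finally, $(\hat\theta-\mu)/(\sigma\sqrt n)=t+\rho\Psi/\tau$. Since $\Psi=O(1)$, replacing $\rho$ by 1 costs $O(\varepsilon)$. Both $E$ and the sum over $B$ are $O(\varepsilon T)$, so by (1) dividing them by $\tau$ changes them by $O(\varepsilon T/\Lambda)=O(\varepsilon)$. The claim follows. □
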